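# PENALTIES IN THE PERTURBED TIKHONOV ALGORITHM: THE EXACT COUPLING CONDITIONS IN FINITE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Tikhonov's algorithm, perturbed by a penalty, approaches the minimal norm solution of a convex program when its parameter grows slowly enough compared with the penalty parameter. We determine how much of this restriction is necessary for solvable programs in $\mathbb R^N$ with finitely many constraints. Take the exact or the classical exterior penalty, data in a Denjoy–Carleman class, and no constraint qualification. If the class is quasi-analytic, every choice of parameters tending to infinity succeeds on all programs. Otherwise no choice does. The underlying geometric property, tubularity, is shown to be necessary as well as sufficient. For the exponential penalty, with tubular data and a bounded solution set, we identify the cluster points however fast Tikhonov's parameter grows. Under Slater's condition, we obtain necessary and sufficient coupling conditions for nonsmooth and for smooth data.*

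## 1. INTRODUCTION

Let $g,f_1,\dots,f_m:\mathbb R^N\to\mathbb R$ be convex. Our subject is the program

(OC) « Minimize $g$ on $C=\{x: f_i(x)\le0,\ 1\le i\le m\}$ ».

P. Tossings [15] studied a perturbed form of Tikhonov's algorithm and tested it on (OC) with three penalties: exact exterior, classical exterior and exponential. Her results on convergence to the minimal norm solution tie the regularization parameter $\lambda_n$ to the size of the perturbation. For the classical penalty with parameter $k_n$, and already for $g=0$ with one linear constraint, her corollary (6.6) requires $\lambda_n=o(\sqrt{k_n})$ and her theorem (4.3) requires $\lambda_n=o(k_n)$. The latter is the usual condition for regularized penalty methods (see F. P. Vasil'ev [16], Ya. Alber and I. Ryazantseva [1]). Penalization and regularization are still combined in recent iterative methods, such as that of S. Qu, J. Peypouquet and M. Staudigl [11].

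Analyticity has long played a role in neighbouring questions. R. T. Rockafellar [13] used faithful convexity to exclude duality gaps. B. Bank et al. [4] proved the lower semicontinuity of the solution sets of weakly analytic convex inequalities. For analytic data and exterior penalties, our theorem (4.1) can also be deduced from their result. The convergence of penalty trajectories *without* regularization was established by R. Cominetti and J. San Martín [8] for linear programs, then by R. Cominetti [7], F. Alvarez [2] and T. Champion [6] for wider classes. From these works we borrow the idea of tubularity [6] and the successive minimax construction of section 5. Smooth convex programs with badly behaved paths were given by J. C. Gilbert, C. Gonzaga and E. Karas [9] and by J. Bolte and E. Pauwels [5].

We determine exactly which sequences of parameters lead to the minimal norm solution. To our knowledge, such necessary and sufficient conditions have not been given before.

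In section 4 we show that exterior penalties need no coupling when the data are tubular. Conversely, any one objective which is not tubular, suitably translated, tilted and constrained, defeats any prescribed choice of parameters. In section 5 we describe the limits of the exponential method for tubular data with a bounded solution set. They form a curve issuing from the minimal norm solution. Sections 6 and 7 give sufficient conditions under Slater's hypothesis and examples matching them. In section 8 we collect the results. For the classical penalty under Slater's hypothesis, the exact condition is $\lambda_n=O(k_n)$ for general convex data and $\lambda_n=o(k_n^2)$ in every non-quasi-analytic Denjoy–Carleman class, and there is no condition in the quasi-analytic classes.

**Convention.** The solution set $S$ of (OC) is always assumed nonempty. We write $\bar x$ for its element of minimal norm and $v$ for the optimal value. *Slater's condition* means that all the $f_i$ are negative at some point.

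## 2. THE PENALIZED TIKHONOV ALGORITHM

The three penalties of [15] correspond to the functions

$$\theta_n(t)=k_nt^+\ \text{(exact)},\qquad \theta_n(t)=\frac{k_n}2(t^+)^2\ \text{(classical)},\qquad \theta_n(t)=\frac{e^{r_nt}}{s_n}\ \text{(exponential)}.$$

The first two are called *exterior*. A *schedule* is a choice of parameters such that $\lambda_n\to+\infty$ and, according to the penalty,

$$k_n\to+\infty,\qquad\text{or}\qquad s_n\to+\infty\ \text{ and }\ r_n/s_n\to+\infty .$$

The condition $s_n\to+\infty$ is not written in [15], but holds in all its exponential tests. After discarding finitely many terms, we may assume $\lambda_n,k_n\ge1$ and $r_n>s_n\ge1$.

Each $\theta_n$ is convex, nonnegative and nondecreasing. Moreover $\theta_n(0)\to0$, and $\theta_n(t)\to+\infty$ for $t>0$. Put

$$F_n=g+\sum_{i=1}^m\theta_n\circ f_i,\qquad G_n=F_n+\frac1{2\lambda_n}\|\cdot\|^2 .$$

The algorithm generates

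$$x_n=J_{\lambda_n}^{\partial F_n}0=\operatorname{Argmin}G_n,\qquad\text{where } J_\lambda^T=(I+\lambda T)^{-1}.$$

We omit the error term $e_n\to0$ of [15], which does not affect limits.

**DEFINITION 2.1 :** *A schedule is admissible for a family of programs if $x_n\to\bar x$ for every program of the family.*

**LEMMA 2.2 :**

a) *If $\limsup F_n(u_n)\le v$, every cluster point of $(u_n)$ belongs to $S$. This applies to $u_n=x_n$.*

b) *Assume that, for every $\varepsilon>0$, there is a sequence $(w_n)$ such that*

$$\limsup\big[\|w_n\|^2+2\lambda_n(F_n(w_n)-\inf F_n)\big]\le\|\bar x\|^2+\varepsilon .$$

*Then $x_n\to\bar x$.*

*Proof :* a) A cluster point $u$ satisfies $g(u)\le v$ because $g\le F_n$. If $f_i(u)>0$ for some $i$, then $F_n(u_n)\to+\infty$ along a subsequence, which is excluded. Finally,

$$F_n(x_n)\le G_n(\bar x)\le v+m\theta_n(0)+\|\bar x\|^2/(2\lambda_n).$$

b) Since $G_n(x_n)\le G_n(w_n)$, the bracket is at least $\|x_n\|^2$. Hence $\limsup\|x_n\|\le\|\bar x\|$. By a), the only cluster point of this bounded sequence is $\bar x$. ■

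## 3. TUBULAR FUNCTIONS

We use the following version of the property considered in [6]. The one-sided directional derivative is denoted by $f'(x;d)$.

**DEFINITION 3.1 :** *A convex function $f:\mathbb R^N\to\mathbb R$ is tubular if, whenever $f$ is affine on a segment $[w-d,w+d]$, the function $f'(\cdot\,;d)$ is constant on a neighbourhood of $w$.*

The Euclidean norm of $\mathbb R^2$, for instance, is not tubular.

Let $(M_j)$ be a nondecreasing, logarithmically convex sequence with $M_0=1$. The *Denjoy–Carleman class* $\mathcal C_M$ consists of the $C^\infty$ functions which satisfy, on each compact set and for some constant $A$,

$$|\partial^\alpha f|\le A^{|\alpha|+1}\,|\alpha|!\,M_{|\alpha|},\qquad\forall\alpha .$$

We recall the following facts (see [14]). The class contains the analytic functions and is stable under sums, products and composition. If $\sum_j M_j/((j+1)M_{j+1})=+\infty$, it is *quasi-analytic*: in particular, a function of the class on $\mathbb R$ which vanishes on an interval is zero. Otherwise it contains a nonzero function on $\mathbb R$ with compact support. The analytic functions form a class of the first kind. The Gevrey classes of order greater than one are of the second kind.

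**PROPOSITION 3.2 :**

a) *Strictly convex functions, convex functions of one variable, and convex functions on $\mathbb R^N$ belonging to a quasi-analytic class are tubular.*

b) *Tubularity is preserved by finite sums, finite maxima and composition with affine maps.*

*Proof :* a) The first two cases follow from the definition. In the third, if $f$ is affine on $[w-d,w+d]$, then $f(w+td)=f(w)+\sigma t$ for some $\sigma$ and all $t\in\mathbb R$. For every $x$,

$$f(x+td)-\sigma t\le\tfrac12f(2x-w)+\tfrac12f(w+2td)-\sigma t=\tfrac12f(2x-w)+\tfrac12f(w).$$

A convex function bounded above on $\mathbb R$ is constant, so $f'(x;d)=\sigma$.

b) If a sum of convex functions is affine on a segment, so is each term. Composition with an affine map is immediate. Let $f=\max_jf_j$ be affine on $[w-d,w+d]$. Each $f_j$ with $f_j(w)=f(w)$ coincides with $f$ on this segment, by convexity, so $f_j'(\cdot\,;d)=f'(w;d)$ near $w$. The other $f_j$ do not attain the maximum near $w$. ■

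In particular, the five test problems of [15] have tubular data.

## 4. CONVERGENCE WITHOUT COUPLING

**THEOREM 4.1 :** *Assume*

(i) *$g,f_1,\dots,f_m$ are tubular ;*

(ii) *the penalty is exterior, or it is exponential and $\log\lambda_n=o(r_n)$.*

*Then $x_n\to\bar x$.*

Neither a constraint qualification nor the boundedness of $S$ is required.

*Proof :* Fix $w$ in the relative interior of $S$. Let $V$ be the linear space parallel to the affine hull of $S$, and let $I=\{i:f_i(w)=0\}$.

[1] *Near $w$, the functions $g$ and $f_i$ $(i\in I)$ are invariant along $V$.*

A convex function attaining its maximum over a convex set at a relative interior point is constant on that set. Thus the $f_i$ $(i\in I)$ are constant on $S$, as is $g$. Apply definition (3.1) to small multiples of an orthonormal basis of $V$. We obtain an open cube $Q\subset V$ and a closed ball $B\subset V^\perp$, both centred at $0$, such that on $w+Q+B$ these functions do not depend on the component in $V$. We may also assume that $f_i\le-c<0$ on this set for $i\notin I$.

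[2] *The function $\tilde F_n=g+\sum_{i\in I}\theta_n\circ f_i$ has global minimizers tending to $w$.*

Let $w_n$ minimize $\tilde F_n$ on $w+B$. Then

$$F_n(w_n)\le\tilde F_n(w)+m\theta_n(-c)\le v+2m\theta_n(0).$$

By lemma (2.2), the cluster points of $(w_n)$ lie in $S\cap(w+V^\perp)=\{w\}$, so $w_n\to w$. By part [1], $w_n$ is a local minimizer of $\tilde F_n$ in $\mathbb R^N$ for large $n$. By convexity, it is a global one.

[3] *Conclusion.*

Since $F_n\ge\tilde F_n$, we have $F_n(w_n)-\inf F_n\le m\theta_n(-c)$ for large $n$. Hypothesis (ii) gives $\lambda_n\theta_n(-c)\to0$. As $w$ can be taken arbitrarily close to $\bar x$, lemma (2.2) applies. ■

Recall the variational metric $\delta_{\lambda,\rho}(T^1,T^2)=\sup_{\|u\|\le\rho}\|J_\lambda^{T^1}u-J_\lambda^{T^2}u\|$. In [15], proposition (2.4), passing from a fixed $\lambda$ to $\lambda_n$ costs a factor $\lambda_n$. Here the convergence is uniform in $\lambda$.

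**COROLLARY 4.2 :** *Assume the data are tubular and the penalty is exterior. Let $F=g+\Psi_C$, where $\Psi_C$ is the indicator function of $C$. Then*

$$\lim_{n\to+\infty}\ \sup_{\lambda\ge1}\ \delta_{\lambda,\rho}(\partial F_n,\partial F)=0,\qquad\forall\rho\ge0 .$$

*Proof :* Resolvents are nonexpansive and balls are compact. It therefore suffices to compare $J_{\lambda_n}^{\partial F_n}u$ and $J_{\lambda_n}^{\partial F}u$ for a fixed $u$, along a subsequence on which $\lambda_n\to\lambda\in[1,+\infty]$.

If $\lambda=+\infty$, both tend to the projection of $u$ on $S$. This follows, after a translation, from theorem (4.1) and from [15], theorem (3.2). If $\lambda<+\infty$, both $\lambda_nF_n$ and $\lambda_nF$ Mosco-converge to $\lambda F$, and Mosco-convergence implies the pointwise convergence of resolvents [3]. ■

Tubularity cannot be weakened, even for a single function and at the price of any coupling.

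**THEOREM 4.3 :** *Let $g_0:\mathbb R^N\to\mathbb R$ be convex and not tubular. For each of the three penalties and every schedule, there is a solvable program, with objective of the form $g_0(x+x^0)+\langle b,x\rangle$ and with tubular constraints, for which $(x_n)$ does not converge to $\bar x$.*

*Proof :* We proceed in three parts.

[1] *Normalization.*

After subtracting an affine function, $g_0$ vanishes on a segment $[w-d,w+d]$, and there are points $w^j\to w$ with $g_0'(w^j;d)\ne0$. Since $g_0'(x;-d)\ge-g_0'(x;d)$, we may pass to a subsequence and change the sign of $d$ so that $g_0'(w^j;d)>0$.

Translate $w+\frac34d$ to the origin and put $a=\|d\|/4$. Use orthonormal coordinates $(t,y)\in\mathbb R\times\mathbb R^{N-1}$ with first axis along $d$. Then $g_0(t,0)=0$ for $|t|\le a$, and $w^j=(t^j,y^j)\to(-3a,0)$. The function $g_0(\cdot,y^j)$ is strictly increasing to the right of $t^j$. Hence, for large $j$,

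$$\gamma_j=\frac{g_0(-a,y^j)-g_0(-2a,y^j)}a>0 .$$

This condition is open in $y^j$, so we may move the $y^j$ slightly to make all their coordinates nonzero. After a further extraction and reflections of the axes,

$$0<y_i^{j+1}\le y_i^j/2,\qquad y_i^1\le1\qquad(1\le i<N,\ j\ge1).$$

Let $K$ be a Lipschitz constant of $g_0$ near $0$.

[2] *The constraints.*

We construct convex functions $\phi_i$ on $\mathbb R$ which vanish on $]-\infty,0]$, have slope $b_i^0=1$ beyond $y_i^1$, and have slope $b_i^j\in\,]0,b_i^{j-1}[$ on $[y_i^{j+1},y_i^j]$. Any such function satisfies

$$\tfrac12b_i^jy_i^j\le\phi_i(y_i^j)\le b_i^jy_i^j .$$

At stage $j$ we choose an index $n=n_j>n_{j-1}$ and define $b_i^j$ as follows. The last two columns bound the one-sided derivatives of $\theta_n\circ\phi_i$ at $y_i^j$.

| Penalty | $b_i^j$ | Left derivative at most | Right derivative at least |
|---|---|---|---|
| exact | $1/k_n$ | $1$ | $k_nb_i^{j-1}$ |
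| classical | $(k_ny_i^j)^{-1/2}$ | $1$ | $\frac12(k_ny_i^j)^{1/2}b_i^{j-1}$ |
| exponential | $1/r_n$ | $e/s_n$ | $(r_n/s_n)b_i^{j-1}$ |

We take $n_j$ so large that $\lambda_{n_j}\gamma_j\ge1$ and that, for every $i$, we have $b_i^j<b_i^{j-1}$, the left derivative is at most $1$, and the right derivative exceeds $2K+4$.

The program consists in minimizing $g_0(t,y)-(K+3)\sum_iy_i$ subject to $\phi_i(y_i)\le0$. Its constraints are tubular by proposition (3.2), and $C=\{y\le0\}$. A subgradient of $g_0$ at $0$ has first component zero and norm at most $K$. The objective is therefore nonnegative on $C$, and $\bar x=0$.

[3] *Failure of convergence.*

Suppose $x_n=(t_n,y_n)\to0$. For large $n$, optimality provides $\xi=(\xi_0,\dots,\xi_{N-1})\in\partial g_0(x_n)$ with $\|\xi\|\le K$ and

$$t_n=-\lambda_n\xi_0,\qquad K+3-\xi_i-\frac{y_{n,i}}{\lambda_n}\in\partial(\theta_n\circ\phi_i)(y_{n,i}).$$

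The last number belongs to $[2,2K+4]$. For $n=n_j$ with $j$ large, part [2] thus forces $y_n=y^j$. Since $t_n\ge-a$, convexity gives $\xi_0\ge\gamma_j$. Hence $t_n\le-\lambda_n\gamma_j\le-1$, a contradiction. ■

## 5. THE LIMITS OF THE EXPONENTIAL METHOD

We now remove the restriction $\log\lambda_n=o(r_n)$. In this section $S$ is bounded.

Set $S_0=S$ and $\ell_0=0$. Given $S_p$, let $I_p$ be the set of indices $i$ such that $f_i$ is not constant on $S_p$. If $I_p\ne\emptyset$, put

$$H_p=\max_{i\in I_p}f_i,\qquad \ell_{p+1}=-\min_{S_p}H_p,\qquad S_{p+1}=\operatorname*{Argmin}_{S_p}H_p .$$

For $i\in I_p$ we have $f_i\le-\ell_p$ on $S_p$, with strict inequality on the relative interior. Thus $\ell_{p+1}>\ell_p$. At a relative interior point of $S_{p+1}$, some $f_i$ with $i\in I_p$ equals $-\ell_{p+1}$, and it is then constant on $S_{p+1}$. Thus $I_{p+1}\subsetneq I_p$, and the construction stops at some $q\le m$ with $I_q=\emptyset$.

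Define a nonincreasing family of nonempty compact convex sets by

$$S(\tau)=\{x\in S_p:H_p(x)\le-\tau\}\quad(\ell_p\le\tau\le\ell_{p+1},\ p<q),\qquad S(\tau)=S_q\quad(\ell_q\le\tau\le+\infty).$$

These definitions agree at the junctions, where $S(\ell_p)=S_p$. Let $X(\tau)$ be the element of minimal norm of $S(\tau)$.

On each interval $[\ell_p,\ell_{p+1}]$, the map $S(\cdot)$ has a closed graph. It is also lower semicontinuous, because it is nonincreasing and

$$(1-\varepsilon)S(\tau)+\varepsilon S_{p+1}\subset S\big((1-\varepsilon)\tau+\varepsilon\ell_{p+1}\big).$$

Hence $X$ is continuous on $[0,+\infty]$. We have $X(0)=\bar x$. For a linear program, $X(+\infty)$ is the centroid of [8].

**THEOREM 5.1 :** *Assume*

(i) *$g,f_1,\dots,f_m$ are tubular and $S$ is bounded ;*

(ii) *the penalty is exponential.*

*Then, for every schedule,*

$$\lim_{n\to+\infty}\Big\|x_n-X\Big(\frac{\log\lambda_n}{r_n}\Big)\Big\|=0 .$$

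*Proof :* There are four parts.

[1] *The sequence $(x_n)$ is bounded.*

Suppose $\|x_n-\bar x\|\ge R>\operatorname{diam}S$ along a subsequence. The point $u_n\in[\bar x,x_n]$ at distance $R$ from $\bar x$ satisfies $\limsup F_n(u_n)\le v$, by convexity. This contradicts lemma (2.2).

We may therefore assume that $x_n\to z\in S$ and $(\log\lambda_n)/r_n\to\tau\in[0,+\infty]$. It remains to prove that $z=X(\tau)$.

[2] *A comparison inequality.*

Let $p$ be such that $z\in S_p$. Take $w\in S_p$ and $0<a<b<1$, and put

$$d=w-z,\qquad a_n=x_n+ad,\qquad b_n=x_n+bd .$$

As $G_n$ is convex and minimal at $x_n$, we have $G_n(a_n)\le G_n(b_n)$.

The functions $g$ and $f_i$ $(i\notin I_p)$ are constant on $[z,w]$. By tubularity, their derivatives in the direction $d$ vanish on an open set containing $[z+ad,z+bd]$. For large $n$ this set contains $[a_n,b_n]$, so the corresponding terms of $G_n$ cancel exactly. We obtain

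$$\frac{e^{r_nH_p(a_n)}}{s_n}+\frac{\|a_n\|^2}{2\lambda_n}\le\frac{m\,e^{r_nH_p(b_n)}}{s_n}+\frac{\|b_n\|^2}{2\lambda_n},\tag{5.1}$$

where the exponential terms are absent if $p=q$.

[3] *The point $z$ belongs to $S(\tau)$.*

Take the largest $p$ such that $z\in S_p$. If $p=q$, there is nothing to prove. Otherwise choose $w\in S_{p+1}$. Take logarithms in (5.1), divide by $r_n$, and use $(\log s_n)/r_n\to0$. This gives

$$H_p(z+ad)\le\max\{H_p(z+bd),-\tau\}.$$

Letting $a\to0$ and $b\to1$, we find $H_p(z)\le\max\{-\ell_{p+1},-\tau\}$. But $H_p(z)>-\ell_{p+1}$, since $z\notin S_{p+1}$. Hence $H_p(z)\le-\tau$ and $\tau<\ell_{p+1}$. If $\tau\ge\ell_p$, this says that $z\in S(\tau)$. If $\tau<\ell_p$, then $z\in S_p\subset S(\tau)$.

[4] *The point $z$ has minimal norm in $S(\tau)$.*

Now take $p$ such that $\ell_p\le\tau<\ell_{p+1}$, or $p=q$ if $\tau\ge\ell_q$. Let $w\in S(\tau)$, and assume $H_p(w)<-\tau$ if $p<q$. Such points are dense in $S(\tau)$.

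If $p<q$, convexity gives $\lim H_p(b_n)<-\tau$, so $\lambda_ne^{r_nH_p(b_n)}\to0$. In both cases, multiplying (5.1) by $2\lambda_n$ and passing to the limit yields $\|z+ad\|\le\|z+bd\|$. Letting $a\to0$ and $b\to1$, we obtain $\|z\|\le\|w\|$. ■

*Remark 5.2 :* On $\mathbb R$, take $g=0$, $f_1(x)=x$ and $f_2(x)=-x-2$. Then $X(\tau)=-\min\{\tau,1\}$. The condition $\log\lambda_n=o(r_n)$ of theorem (4.1) is therefore necessary, even for a linear program satisfying Slater's condition.

## 6. SUFFICIENT CONDITIONS UNDER SLATER'S HYPOTHESIS

Tubularity is no longer assumed. For the classical penalty, put $h_n=1/k_n$. For the exponential penalty, put $L_n=\log(r_n/s_n)$ and $h_n=L_n/r_n$. In both cases $h_n\to0$.

Let $I$ be the set of constraints active at $\bar x$, and write $g'(u)$, $f_i'(u)$ for the directional derivatives at $\bar x$. A convex program with finite value which satisfies Slater's condition has a Kuhn–Tucker vector ([12], theorem 28.2). Thus, under Slater's condition, there are $\mu_i\ge0$ and a direction $d$ such that

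$$g+\sum_{i\in I}\mu_if_i\ge v,\qquad g'+\sum_{i\in I}\mu_if_i'\ge0,\qquad f_i'(d)<-1\quad(i\in I).\tag{6.1}$$

**THEOREM 6.1 :** *Assume Slater's condition. If the penalty is exact, or if it is classical or exponential and $(\lambda_nh_n)$ is bounded, then $x_n\to\bar x$.*

*Proof :* [1] *Exact penalty.* This case is well known. By (6.1), $\bar x$ minimizes $F_n$ as soon as $k_n\ge\max\mu_i$. Take $w_n=\bar x$ in lemma (2.2).

For the other penalties, set $\Phi_n(u)=(F_n(\bar x+h_nu)-v)/h_n$. By lemma (2.2) with $w_n=\bar x+h_nu$, it suffices to find, for each $\varepsilon>0$, a point $u$ such that

$$\limsup\,(\Phi_n(u)-\inf\Phi_n)\le\varepsilon .$$

[2] *Classical penalty.* By convexity,

$$\Phi_n(u)\ge\Phi(u):=g'(u)+\tfrac12\sum_{i\in I}(f_i'(u)^+)^2,\tag{6.2}$$

and $\Phi_n\to\Phi$ pointwise. By (6.1), $\Phi\ge-\frac12\sum\mu_i^2$. Any $\varepsilon$-minimizer of $\Phi$ will do.

[3] *Exponential penalty.* Let $c=\inf\{g'(u):f_i'(u)\le-1,\ i\in I\}$. By (6.1), this program has finite value and satisfies Slater's condition. Hence there are $\nu_i\ge0$ such that $g'+\sum_I\nu_i(f_i'+1)\ge c$. Choose $K\ge0$ such that $e^t\ge\nu_it-K$ for all $t$ and $i$. Since $\theta_n(h_nt)/h_n=e^{L_n(t+1)}/L_n$, we have for all $u$

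$$\Phi_n(u)\ge g'(u)+\sum_{i\in I}\frac{e^{L_n(f_i'(u)+1)}}{L_n}\ge c-\frac{mK}{L_n}.$$

By homogeneity, there is $u$ with $g'(u)\le c+\varepsilon$ and $f_i'(u)<-1$ for $i\in I$. For large $n$ we then have $f_i(\bar x+h_nu)/h_n\le-1$ for every $i$, active or not. As $L_n\to+\infty$, it follows that $\Phi_n(u)\to g'(u)$. ■

**THEOREM 6.2 :** *Assume*

(i) *Slater's condition holds, and the data have Lipschitz gradients near $\bar x$ ;*

(ii) *the penalty is classical and $\lambda_n=o(k_n^2)$, or it is exponential and $\lambda_n=o(r_n^2/\log^2r_n)$.*

*Then $x_n\to\bar x$.*

*Proof :* [1] *Classical penalty.* Minimizing the function $\Phi$ of (6.2) now amounts to a convex quadratic program which is bounded below. It therefore has a solution $u$. Taylor's formula gives $\Phi_n(u)=\Phi(u)+O(1/k_n)$. Hence $F_n(\bar x+u/k_n)-\inf F_n=O(k_n^{-2})$, and lemma (2.2) applies.

[2] *Exponential penalty.* Write $r=r_n$ and $L=L_n\le\log r$. Put $a_0=\nabla g(\bar x)$, $a_i=\nabla f_i(\bar x)$ and $t_i(u)=\langle a_i,u\rangle+L$. By (6.1), $a_0=-\sum_I\mu_ia_i$. By convexity,

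$$r\big(F_n(\bar x+u/r)-v\big)\ge E_n(u):=\langle a_0,u\rangle+\sum_{i\in I}e^{t_i(u)}=L\sum_{i\in I}\mu_i+\sum_{i\in I}\big(e^{t_i(u)}-\mu_it_i(u)\big).\tag{6.3}$$

Each term of the last sum is bounded below, uniformly in $n$. Also $\inf E_n\le E_n(Ld)=O(L)$.

Ekeland's principle provides $u^*$ with $E_n(u^*)\le\inf E_n+1/r$ and $\|\nabla E_n(u^*)\|\le1$. Put $t_i^*=t_i(u^*)$. The scalar product of the gradient with $d$ gives

$$\sum_{i\in I}e^{t_i^*}\le\langle a_0,d\rangle+\|d\| ,$$

so the $t_i^*$ are bounded above. By (6.3), $t_i^*\ge-O(L)$ whenever $\mu_i>0$.

Consider the linear system

$$t_i(u)=t_i^*\quad(\mu_i>0),\qquad t_i(u)\le\max\{t_i^*,-\log r\}\quad(\mu_i=0).$$

It is solved by $u^*$, its matrix does not depend on $n$, and its right-hand sides are $O(\log r)$. By Hoffman's lemma [10], a consistent system with a fixed matrix has a solution whose norm is at most a constant times that of the right-hand side. We thus obtain a solution $u_n=O(\log r)$. By (6.3), $E_n(u_n)\le\inf E_n+(m+1)/r$.

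Let $w_n=\bar x+u_n/r$, so that $w_n\to\bar x$. For $i\in I$, Taylor's formula gives $rf_i(w_n)=\langle a_i,u_n\rangle+O(\log^2r/r)$, and the same holds for $r(g(w_n)-v)$ with $a_0$. The numbers $e^{t_i(u_n)}$ are bounded, and the inactive constraints contribute exponentially small terms. Therefore

$$r(F_n(w_n)-v)\le E_n(u_n)+O(\log^2r/r).$$

With (6.3), this gives $F_n(w_n)-\inf F_n=O(\log^2r/r^2)$, and lemma (2.2) applies. ■

## 7. COUNTEREXAMPLES

All the programs of this section lie in the plane, with coordinates $(t,y)$. They have one constraint, feasible set $\{y\le0\}$, and an objective which is nonnegative on this set and zero at the origin. Thus $\bar x=0$. We write $x_n=(t_n,y_n)$.

**PROPOSITION 7.1 :** *Assume the penalty is classical or exponential and $(\lambda_nh_n)$ is unbounded. Then there is a program with constraint $f_1=y$ for which $(x_n)$ does not converge to $\bar x$.*

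*Proof :* Choose increasing indices $n_j$ with $\lambda_{n_j}h_{n_j}\ge2^{j+3}$, and set

$$g(t,y)=-y+\sum_{j\ge1}2^{-j-1}\Big(|y|-\tfrac14h_{n_j}(1+t)\Big)^+ .$$

The sum is $\frac12$-Lipschitz in $y$, and each of its terms is nonincreasing in $t$.

Suppose $x_n\to0$. Optimality in $y$ gives $|\theta_n'(y_n)-1|\le\frac12+o(1)$. Hence $y_n\ge(\frac12-o(1))h_n$ for the classical penalty, and $y_n=-(1+o(1))h_n$ for the exponential one. For $n=n_j$ with $j$ large, the $j$-th term of the sum is thus positive at $x_n$. Optimality in $t$ then gives $t_n/\lambda_n\ge2^{-j-3}h_n$, so $t_n\ge1$. This is a contradiction. ■

**THEOREM 7.2 :** *Let $\mathcal C_M$ be a class which is not quasi-analytic.*

a) *There is a program with data in $\mathcal C_M$, satisfying Slater's condition, for which the classical method converges to $\bar x$ only if $\lambda_n=o(k_n^2)$.*

b) *There is such a program for which the exponential method converges to $\bar x$ only if $\lambda_n=o(r_n^2/\log^2r_n)$.*

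c) *For each of the three penalties and every schedule, there is a solvable program with data in $\mathcal C_M$ for which $\|x_n\|\to+\infty$.*

*Proof :* Take $\beta\ge0$ in $\mathcal C_M$, supported in $[\frac14,\frac12]$, with integral $1$. Define $\chi$ by $\chi''=\beta$ and $\chi(R)=R$ for $R\ge\frac12$. Then $\chi\in\mathcal C_M$ is convex and constant near $0$, and it satisfies $0\le\chi'\le1$ and $\chi(R)\ge R$. For $\mu\in\{0,1\}$, put

$$g(t,y)=\chi(R)-(1+t)-\mu y,\qquad R=\sqrt{(1+t)^2+y^2}.$$

This function is convex and belongs to $\mathcal C_M$. The constraint function $f_1$ will depend only on $y$.

Since $\partial g/\partial t\le0$ everywhere, we have $t_n\ge0$. The value $R_n$ of $R$ at $x_n$ is thus at least $1$, and $\chi'(R_n)=1$. The optimality conditions become

$$t_nR_n(R_n+1+t_n)=\lambda_ny_n^2,\tag{7.1}$$

$$y_n\Big(\frac1{R_n}+\frac1{\lambda_n}\Big)+(\theta_n\circ f_1)'(y_n)=\mu .\tag{7.2}$$

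By (7.1), $x_n\to0$ implies $\lambda_ny_n^2\to0$, while $\lambda_ny_n^2\to+\infty$ implies $\|x_n\|\to+\infty$.

a) Take $\mu=1$ and $f_1=y$. Then (7.2) gives $y_n\ge1/(k_n+2)$.

b) Take $\mu=0$ and $f_1=y$. Then (7.2) gives $y_n<0$ and $2|y_n|\ge e^{-r_n|y_n|}$. Hence $|y_n|\ge(\log r_n)/(2r_n)$ for large $n$.

c) Take $\mu=1$ and put $\eta_n=\lambda_n^{-1/4}$. Let $\kappa_n=1/(2k_n)$ for an exterior penalty and $\kappa_n=1/r_n$ for the exponential one.

The function $\psi(y)=\chi(y+\min\operatorname{supp}\beta)-\chi(0)$ is convex, zero for $y\le0$ and positive for $y>0$, and $\psi'\le1$. For each $j$, only finitely many $n$ satisfy $\eta_n>1/j$. Choose $c_j\in\,]0,2^{-j}]$ such that $c_j\le2^{-j}\kappa_n$ for all these $n$, and set

$$f_1(y)=\sum_{j\ge1}c_j\,\psi(y-1/j).$$

The translates of $\psi$ satisfy common derivative bounds on each compact set, so $f_1\in\mathcal C_M$. The function $f_1$ is convex and nonnegative, and it vanishes exactly for $y\le0$.

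For $y\le\eta_n$ we have $f_1(y)\le\kappa_n$ and $f_1'(y)\le\kappa_n$. For each of the three penalties, this gives $(\theta_n\circ f_1)'(y)\le\frac12$ when $n$ is large. If $y_n\le\eta_n$, the left side of (7.2) would be at most $2\eta_n+\frac12<1$. Therefore $y_n>\eta_n$, and $\lambda_ny_n^2\ge\sqrt{\lambda_n}\to+\infty$. ■

*Remark 7.3 :* In a) and b), the data are analytic on the half-plane $t>-\frac12$, which contains $\bar x$ and all the iterates. Analyticity in the region visited by the algorithm is thus not enough to remove the coupling.

## 8. COMPARISON BETWEEN THE THREE PENALTIES

**THEOREM 8.1 :** *For each of the following families of solvable convex programs, with $N$ and $m$ arbitrary and finite, the admissible schedules are exactly those indicated.*

| Data | Exact | Classical | Exponential |
|---|---|---|---|
| convex, with Slater's condition | all | $\lambda_n=O(k_n)$ | $\lambda_n=O\big(r_n/\log(r_n/s_n)\big)$ |
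| in a non-quasi-analytic $\mathcal C_M$, with Slater's condition | all | $\lambda_n=o(k_n^2)$ | $\lambda_n=o(r_n^2/\log^2r_n)$ |
| in a non-quasi-analytic $\mathcal C_M$, no qualification assumed | none | none | none |
| in a quasi-analytic $\mathcal C_M$, with or without Slater's condition | all | all | $\log\lambda_n=o(r_n)$ |

*Proof :* The first row follows from theorem (6.1) and proposition (7.1). The second follows from theorems (6.1), (6.2) and (7.2) a), b). The third is theorem (7.2) c). The fourth follows from proposition (3.2), theorem (4.1) and remark (5.2). ■

We end by showing that the absence of coupling extends neither to variational inequalities nor to infinite dimension, the two other settings of [15].

*Remark 8.2 :* Consider the variational inequality for the monotone affine operator $A(t,y)=(y,-t-1)$ on $\{y\le0\}$. Its solutions are the points $(t,0)$ with $t\ge-1$, and the one of minimal norm is $0$. With the classical penalty, the iterate solves $Ax+(0,k_ny^+)+x/\lambda_n=0$. Hence

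$$t_n=-\big(1+k_n/\lambda_n+\lambda_n^{-2}\big)^{-1},\qquad y_n=-t_n/\lambda_n .$$

It tends to $0$ if and only if $\lambda_n=o(k_n)$. For this example, that is exactly hypothesis (ii) of [15], corollary (7.2). This hypothesis is therefore sharp for variational inequalities, even with affine data.

*Remark 8.3 :* In $\ell^2$, take $f_1(u)=\sum_ju_j/j$ and $g(u)=\sum_ju_j^2/j^2-f_1(u)$. The only solution is $0$. For the classical penalty, $F_n>-1/(2k_n)$ everywhere. At the point with coordinates $j/(k_nJ)$ for $j\le J$ and zero beyond, $F_n$ equals $-1/(2k_n)+1/(k_n^2J)$. Thus $F_n$ has no minimizer. By [15], remark (3.3), $J_\lambda^{\partial F_n}0$ is unbounded as $\lambda\to+\infty$. For any $(k_n)$, one can therefore choose $\lambda_n\ge n$ such that $\|x_n\|\ge n$, although the objective is quadratic and the constraint is linear.

## REFERENCES

[1] Ya. ALBER, I. RYAZANTSEVA, 2006, *Nonlinear Ill-posed Problems of Monotone Type*, Springer, Dordrecht.

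[2] F. ALVAREZ, 2000, Absolute minimizer in convex programming by exponential penalty, *J. Convex Anal.*, **7**, 197-202.

[3] H. ATTOUCH, 1984, *Variational Convergence for Functions and Operators*, Pitman, London.

[4] B. BANK, J. GUDDAT, D. KLATTE, B. KUMMER, K. TAMMER, 1982, *Non-Linear Parametric Optimization*, Akademie-Verlag, Berlin.

[5] J. BOLTE, E. PAUWELS, 2022, Curiosities and counterexamples in smooth convex optimization, *Math. Programming*, **195**, 553-603.

[6] T. CHAMPION, 2002, Tubularity and asymptotic convergence of penalty trajectories in convex programming, *SIAM J. Optim.*, **13**, 212-227.

[7] R. COMINETTI, 1999, Nonlinear averages and convergence of penalty trajectories in convex programming, in *Ill-posed Variational Problems and Regularization Techniques*, Lecture Notes in Econom. and Math. Systems, **477**, Springer, 65-78.

[8] R. COMINETTI, J. SAN MARTÍN, 1994, Asymptotic analysis of the exponential penalty trajectory in linear programming, *Math. Programming*, **67**, 169-187.

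[9] J. C. GILBERT, C. C. GONZAGA, E. KARAS, 2005, Examples of ill-behaved central paths in convex optimization, *Math. Programming*, **103**, 63-94.

[10] A. J. HOFFMAN, 1952, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards*, **49**, 263-265.

[11] S. QU, J. PEYPOUQUET, M. STAUDIGL, 2026, *Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization*, arXiv:2607.09495.

[12] R. T. ROCKAFELLAR, 1970, *Convex Analysis*, Princeton University Press.

[13] R. T. ROCKAFELLAR, 1971, Ordinary convex programs without a duality gap, *J. Optim. Theory Appl.*, **7**, 143-148.

[14] V. THILLIEZ, 2008, On quasianalytic local rings, *Expo. Math.*, **26**, 1-23.

[15] P. TOSSINGS, 1994, The perturbed Tikhonov's algorithm and some of its applications, *M2AN*, **28**, 189-221.

[16] F. P. VASIL'EV, 1981, *Methods for Solving Extremal Problems* (in Russian), Nauka, Moscow.
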